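# Distributed Bayesian Filtering by Latest-Observation Exchange: A Delivery Law for All Networks with Independent Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When robots forward only the $b$ latest observations of each sensor and links can fail, newer observations overwrite older ones in transit. We determine how much survives, up to a logarithmic factor, on every locally finite network whose links fail independently across links and time steps. For time-invariant failure probabilities, let $\kappa$ be the largest probability that the flooding time between two robots falls in a window of $b$ steps. The delivered fraction lies between $\kappa$ and $\kappa(1+\ln(1/\kappa))$, and the logarithm cannot be removed. For a static target with finitely many possible positions and static binary sensors, these fractions are the exact weights in the learning rate of the distributed Bayesian filter. The law yields a worst-case square-root buffer size, a directional phase transition on the square grid, and the exact exponent $1/3$ on a directed grid with perfect vertical links.

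# 1. Introduction

Networks of robots that search for a target must combine observations made at different places. Following the taxonomy in (Hlinka et al.), they can exchange either statistics, such as posteriors, or the measurements themselves. For binary sensors the second choice is attractive, because a measurement is a single bit.

The manuscript *Distributed Bayesian Filtering by using Observation Exchange Strategy*, cited as (LEO), proposes a local exchange of observations. Each robot stores and broadcasts only the latest known observation of every robot; see also (Liu, Li and Hedrick). On a fixed network with perfect links, every observation arrives after a constant delay, and the distributed Bayesian filter (DBF) is consistent. For changing topologies, (Liu, Li, Yang and Hedrick) transmit observation histories instead. Other analyses of binary search teams assume a fusion center (Selvaratnam et al.) or lossless sharing (Ziavras et al.).

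This leaves a basic question about the strategy: what is lost by keeping only the latest? When a link fails, an observation waits, and a newer one may catch up and erase it.

The same forwarding rule is studied in work on the age of information. For example, (Bedewy et al.) prove that it is optimal for freshness with exponential transmission times, (Yates) computes average ages, and (Maranzatto and Michelen) identify the age with a first-passage time. The distribution of the age depends on one flood through the network. Delivery depends on whether two floods merge, and they interact through every link that they share. We know of no earlier estimate of this probability on general networks.

This paper shows that the distribution of one flood nevertheless determines delivery up to a logarithm. Link failures are independent throughout. The contributions are as follows.

1. A two-sided delivery law is proved for every locally finite network, directed or undirected, with arbitrary time-varying link probabilities (Theorem 1).
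2. The exact learning rate of the DBF is found for a static target, static sensors and time-invariant link probabilities (Theorem 2).
3. At a fixed loss rate, buffers of order $\sqrt d$ deliver most observations over $d$ hops on every network. This order is necessary on trees (Theorem 3).
4. With a fixed buffer, delivery vanishes with distance on sufficiently lossy networks of bounded degree and quadratic growth. On the square grid at any noncritical loss rate, it stays positive inside the oriented percolation cone and vanishes outside it (Theorem 4).
5. On a directed grid with perfect vertical links, for positive slopes below a critical one, the latest-only rule delivers a fraction $d^{-1/3+o(1)}$ (Theorem 5).

The main tool is the conditional correlation inequality of (van den Berg and Kahn) and (van den Berg, Häggström and Kahn).

# 2. Problem definition

## 2.1 Model of Lossy Links

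Consider a finite or countable network in which each robot has finitely many links. A link may be directed or undirected. Link $e$ works at step $k$ with probability $p_{e,k}\in[0,1]$, and all these events are independent. Prescribed changes of topology are covered by setting some probabilities to zero.

The *space-time graph* has vertices $(u,k)$. The arc $(u,k-1)\to(u,k)$ is always open. The arc $(u,k-1)\to(w,k)$ is open when a link from $u$ to $w$ works at step $k$.

Fix a source $j$ and a receiver $i\ne j$. The arrival time of a flood started at step $t$ is
$$A(t)=\min\{k:\text{ an open path leads from }(j,t)\text{ to }(i,k)\}.$$
We assume that it is almost surely finite. It is nondecreasing in $t$.

The network is *time-invariant* if $p_{e,k}=p_e$. Then $A(t)-t$ has the law of a single variable $T$, the *flooding time*. By memorylessness, $T$ is distributed as the shortest-path distance from $j$ to $i$ under independent geometric weights
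$$P(\omega_e=l)=p_e(1-p_e)^{l-1},\qquad l\ge1.$$
A shortest path for these weights is called a *geodesic*. We write $S(a)=P(T\ge a)$.

## 2.2 Model of Binary Sensor and Bayesian Update

A static target occupies a position $x^*$ in a finite set, on which the prior is positive. At each step, robot $j$ observes $1$ with probability $g_j(x^*)\in(0,1)$ and $0$ otherwise. Given the target position, the observations are independent of each other and of the links.

Robot $i$ multiplies its posterior by the likelihood of each observation when that observation first enters its buffer, and then normalizes. Its posterior at step $k$ is $P^i_k$. This sensor model is needed only in Theorem 2.

# 3. Distributed Bayesian Filter via Lossy Observation Exchange

## 3.1 Algorithm for Exchanging the Latest Observations

Each robot has room for $b\ge1$ time-stamped observations per source. The case $b=1$ is the strategy of (LEO).

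**(1) Initialization:** All buffers are empty.

**(2) At step $k=0,1,\dots$, each robot does the following.**

**(2.1) Receiving Step:** It receives the previous-step buffers of its neighbors over the working links.

**(2.2) Observation Step:** It adds its own observation, stamped $k$.

**(2.3) Comparison Step:** For each source, it keeps the $b$ observations with the largest stamps.

**(2.4) Sending Step:** It broadcasts its buffer.

An observation is *delivered* to $i$ if it is ever kept in the buffer of $i$.

*Proposition 1.* The observation of $j$ stamped $t$ is delivered to $i$ if and only if $A(t)<A(t+b)$.

*Proof:* Let $s(k)=\max\{t:A(t)\le k\}$. By induction on $k$, simultaneously for all robots, the buffer of $i$ holds exactly the nonnegative stamps among $s(k)-b+1,\dots,s(k)$. It is empty if no flood has arrived. Hence it holds stamp $t$ at step $k$ exactly when $A(t)\le k<A(t+b)$. ∎

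## 3.2 Proof of the Delivery Law

*Lemma 1* (van den Berg and Kahn; van den Berg, Häggström and Kahn). Let the arcs of a finite directed graph be open independently. Let $\mathcal R$ be the set of vertices reachable from a root, and let $N_X=\{\mathcal R\cap X=\emptyset\}$. For every nonnegative increasing set function $f$ and all vertex sets $X,Y$,
$$E[f(\mathcal R);N_X]\,P(N_Y)\le E[f(\mathcal R);N_{X\cap Y}]\,P(N_{X\cup Y}).$$

Their argument is reproduced in the Appendix in the form used here.

*Theorem 1* (delivery law). For any network of Section 2.1, let $\theta$ be the probability that the observation of $j$ stamped $t$ is delivered to $i$. Put
$$\kappa=\sup_m\big[P(A(t)\le m)-P(A(t+b)\le m)\big].$$
Then
$$\kappa\le\theta\le\kappa\Big(1+\ln\frac1\kappa\Big),\tag{1}$$
where the right side is $0$ for $\kappa=0$.

If the network is time-invariant, then $\theta=\theta_b$ does not depend on $t$, and
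$$\kappa=\kappa_b:=\max_aP(a\le T<a+b).$$
In this case $\ln S$ is concave and
$$\theta_b\le\sum_aP(T=a)\Big(1-\frac{S(a+b)}{S(a)}\Big).\tag{2}$$

*Proof:* Write $A=A(t)$ and $A'=A(t+b)$. Since $A\le A'$, we have $\kappa=\sup_mP(A\le m<A')$. Proposition 1 gives $\theta\ge\kappa$.

For the upper bound, first make the arcs independent. Replace an undirected link $\{u,w\}$ at step $k$ by one random arc $e^-\to e^+$ between two new vertices. Add open arcs from $(u,k-1)$ and $(w,k-1)$ to $e^-$, and from $e^+$ to $(u,k)$ and $(w,k)$. Reachability among the original vertices is unchanged.

Fix $m\ge t+b$ with $P(A'>m)>0$. Only a finite part of the graph can be reached from $(j,t)$ by step $m+1$. Work in this part, and let $\mathcal R$ be the set reachable from $(j,t+b)$. For a vertex set $W$, define
$$\varphi(W)=P\big(\text{an open path from }(j,t)\text{ to }(i,m)\text{ avoids }W\big).$$
This function is decreasing in $W$.

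The event $\{\mathcal R=W\}$ depends only on arcs whose tail is in $W$. If this event holds and $(i,m)\notin W$, every open path to $(i,m)$ avoids $W$, and so uses none of those arcs. Therefore
$$P(A\le m\mid\mathcal R)=\varphi(\mathcal R)\quad\text{on }\{A'>m\}.$$

Apply Lemma 1 with $f=1-\varphi$, $X=\{(i,m),(i,m+1)\}$ and $Y=\{(i,m)\}$. Here $N_X=\{A'>m+1\}$ and $N_Y=\{A'>m\}$. Whenever $P(A'>m+1)>0$, we obtain
$$P(A\le m\mid A'>m+1)\ge P(A\le m\mid A'>m).\tag{3}$$
The event $\{A'>m\}$ is the disjoint union of $\{A'>m+1\}$ and $\{A'=m+1\}$. Thus, in all cases,
$$P(A\le m,\ A'=m+1)\le P(A'=m+1)\,P(A\le m\mid A'>m).$$
Summing over $m$ yields
$$\theta\le\sum_mP(A'=m+1)\,\frac{P(A\le m<A')}{P(A'>m)}.\tag{4}$$
The fraction is at most $\min\{1,\kappa/P(A'>m)\}$. The sum is therefore at most
$$\int_0^1\min\{1,\kappa/u\}\,du=\kappa\big(1+\ln(1/\kappa)\big).$$

In the time-invariant case, put $m+1=t+b+a$. Then $P(A'>m)=S(a)$ and $P(A\le m<A')=S(a)-S(a+b)$. This gives the formula for $\kappa_b$ and turns (4) into (2).

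Finally, take $b=1$ and let $h(a)=1-S(a+1)/S(a)$. If $S(a+1)>0$, then (3) gives
$$h(a+1)=P(A\le m+1\mid A'>m+1)\ge P(A\le m\mid A'>m)=h(a).$$
Hence $\ln S$ is concave. ∎

Concavity and the inequality $1-x\le-\ln x$ imply a bound that will be used in Section 4:
$$1-\frac{S(a+b)}{S(a)}\le\frac bL\ln\frac{S(a)}{S(a+L)}\qquad(1\le b\le L).\tag{5}$$

*Remark (1): Both sides are sharp.* For a single link and $b=1$, we have $\theta_1=\kappa_1=p_e$.

For the other side, take any $0\le h(1)\le\dots\le h(n)=1$. Join $j$ to $i$ by disjoint directed paths of lengths $1,\dots,n$. Make every link perfect except the last one on each path. Choose its success probability $p_l$ on path $l$ so that $\prod_{l\le a}(1-p_l)=1-h(a)$. Then $P(T=a\mid T\ge a)=h(a)$.

For $k\ge n$, the age $k-s(k)$ has the law of $T$. Given age $a$, the buffer changes at the next step exactly when one of the paths $l\le a$ succeeds, which has probability $h(a)$. Each change delivers one observation, so equality holds in (2) for $b=1$. If $T$ is uniform on $\{1,\dots,n\}$, then
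$$\kappa_1=\frac1n,\qquad\theta_1=\frac1n\Big(1+\frac12+\dots+\frac1n\Big)\sim\kappa_1\ln\frac1{\kappa_1}.$$

## 3.3 Learning Rate of the DBF

Write $\theta_b(j,i)$ to display the source and receiver, and set $\theta_b(i,i)=1$. Let $D_j(x)$ be the Kullback–Leibler divergence $D\big(\mathrm{Ber}(g_j(x^*))\,\|\,\mathrm{Ber}(g_j(x))\big)$.

*Theorem 2.* Consider a finite, strongly connected, time-invariant network with all $p_e>0$, and the sensors of Section 2.2. For every robot $i$ and position $x$, almost surely,
$$\lim_{k\to\infty}\frac1k\ln\frac{P^i_k(x^*)}{P^i_k(x)}=\sum_j\theta_b(j,i)\,D_j(x).$$

*Proof:* Fix $j\ne i$. The indicators of $\{A(t)<A(t+b)\}$ are time shifts of one function of the link states, which are i.i.d. over time. By the ergodic theorem, their average tends to $\theta_b(j,i)$.

Since $ET<\infty$, the Borel–Cantelli lemma gives $A(t)/t\to1$, and hence $s(k)/k\to1$. By step $k$, robot $i$ has therefore used $(\theta_b(j,i)+o(1))k$ observations of $j$.

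Given the links, the log-likelihood ratios of these observations are i.i.d. with mean $D_j(x)$. Apply the strong law of large numbers and sum over $j$. ∎

A fusion center has rate $\sum_jD_j(x)$. Since $\theta_b\ge\kappa_b>0$, link failures preserve consistency. They discount the information of each sensor by the factor estimated in Theorem 1.

## 3.4 Complexity Analysis

From now on, networks are time-invariant, $0<p<1$ and $q=1-p$. Let $d$ be the number of hops from $j$ to $i$.

*Theorem 3.*

(a) If every link has $p_e\ge p$, then
$$\theta_b\ge\frac b{\sqrt{b^2+12\,dq/p^2}}.$$

(b) On a tree, $\theta_b=P(-b\le T-T'<b)$, where $T'$ is an independent copy of $T$. If all $p_e=p$ and $d\to\infty$, then $\theta_1\sim p/\sqrt{\pi qd}$, and $\theta_b\to0$ whenever $b=o(\sqrt d)$.

*Proof:* (a) We bound the variance of $T$ by a discrete version of the martingale argument in (Aldous). Let $\xi_k$ be the set of robots reached after $k$ steps. Let $u(\xi)$ be the expected flooding time from a set $\xi$ to $i$. For $k<T$, the decrement $Y_k=u(\xi_k)-u(\xi_{k+1})$ is nonnegative and has conditional mean $1$.

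Moreover, $Y_k\le1/p$. To see this, let $\xi^+$ consist of $\xi$ and its out-neighbors. A geodesic from $\xi^+$ to $i$ can be chosen without examining the links out of $\xi$. Prepending one such link adds expected weight at most $1/p$, so $u(\xi)\le u(\xi^+)+1/p$.

The conditional variance of $Y_k$ is thus at most $1/p-1$. Summing the increments of the martingale $\min(k,T)+u(\xi_k)$ gives
$$\operatorname{Var}T\le(q/p)\,ET\le dq/p^2.$$

Let $U$ be independent of $T$ and uniform on $[0,b]$. The density of $T+U$ is at most $\kappa_b/b$. A density bounded by $M$ has variance at least $1/(12M^2)$. Hence
$$\operatorname{Var}T+\frac{b^2}{12}\ge\frac{b^2}{12\kappa_b^2},$$
and (a) follows from $\theta_b\ge\kappa_b$.

(b) This is the classical reflection argument for coalescing walks. Only the path from $j$ to $i$ matters. The floods started at $0$ and $b$ merge at the first link that the earlier one has not crossed when the later one arrives. Before that, they use different time steps on each link, so they can be coupled with two independent floods.

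If merging occurs, memorylessness makes the continuations of the independent floods exchangeable. If it does not, the earlier flood arrives strictly first. Consequently
$$\theta_b=E\,\operatorname{sign}(b+T'-T)=P(-b\le T-T'<b).$$
For equal links, $T-T'$ is a sum of $d$ i.i.d. variables with total variance $2dq/p^2$. The local central limit theorem gives the asymptotics. ∎

*Remark (2): Buffer size.* Suppose the network has diameter $d$ and all $p_e\ge p$. By Theorems 2 and 3, $b\ge p^{-1}\sqrt{6qd/\varepsilon}$ gives every robot at least $1-\varepsilon$ of the centralized learning rate.

# 4. Extension to Planar Networks

A planar network offers many routes, so an observation erased on one may survive on another. The reflection argument no longer applies, and we use the upper bound of Theorem 1.

## 4.1 Vanishing Delivery and a Phase Transition

In this subsection, all links are undirected and work with probability $p$. The network has *quadratic growth* with constant $K$ if, for every $r\ge1$, the set $B(r)$ of links within $r$ hops of $j$ has at most $Kr^2$ elements. Call a link *slow* if $\omega_e\ge2$.

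The next lemma perturbs the weights at many scales. This method follows (Chatterjee) and (Bates and Chatterjee), and the logarithmic scale goes back to (Newman and Piza) and (Pemantle and Peres). Inequality (5) converts the perturbation into a delivery bound.

*Lemma 2.* Assume quadratic growth. Let $c>0$, and let $\mathcal D$ be a set of $J$ numbers from $\{1,2,4,\dots\}$. Suppose that, with probability at least $1-\delta$, some geodesic from $j$ to $i$ has at least $cr$ slow links among its first $r$ links, for every $r\in\mathcal D$. Then
$$\theta_b\le C\big(b/\sqrt J+\sqrt\delta\big),\qquad C=C(p,K,c).$$

*Proof:* Put
$$m_e=\frac p{4\sqrt J}\sum_{r\in\mathcal D}\frac{\mathbf 1\{e\in B(r)\}}r.$$
Then $m_e\le p/2$. Expanding the square and using quadratic growth gives $\sum_em_e^2\le K$.

Define independent weights $\tilde\omega_e$ by
$$P(\tilde\omega_e=1)=\frac{p-m_e}{1-m_e},\qquad P(\tilde\omega_e=l)=\frac{pq^{l-1}}{1-m_e}\quad(l\ge2).$$
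Their density relative to the original weights has second moment
$$\prod_e\Big(1+\frac{q\,m_e^2}{p(1-m_e)^2}\Big)\le C_0:=e^{4K/p}.$$
By Cauchy–Schwarz, an event of original probability $u$ has probability at most $\sqrt{C_0u}$ under $\tilde\omega$.

Reset each $\tilde\omega_e$ to $1$ independently with probability $m_e$. The resulting weights $\omega$ have the original law. Except with probability $\sqrt{C_0\delta}$, the weights $\tilde\omega$ have a geodesic as in the hypothesis. On it, the number of slow links that are reset is a sum of independent indicators with mean at least $pc\sqrt J/4$. Each reset shortens that path by at least one.

Let $L=\lfloor pc\sqrt J/8\rfloor$. We may assume $b\le L$, since otherwise the claim is trivial. By Chebyshev's inequality, $T(\omega)\le T(\tilde\omega)-L$ except with probability
$$\varepsilon=\sqrt{C_0\delta}+\frac{16}{pc\sqrt J}.$$
Therefore $S(a)\le\sqrt{C_0S(a+L)}+\varepsilon$. When $S(a)\ge2\varepsilon$, this gives $S(a+L)\ge S(a)^2/(4C_0)$. By (2) and (5),
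$$\theta_b\le\frac bL\,E\ln\frac{4C_0}{S(T)}+P\big(S(T)<2\varepsilon\big).$$
Since $P(S(T)\le u)\le u$, the right side is at most $(b/L)(1+\ln 4C_0)+2\varepsilon$. ∎

For the square grid $\mathbb Z^2$, let $\vec p_c$ be the critical probability of oriented bond percolation. Let $T(y,z)$ be the distance under the weights $\omega_e$, and $T^+(y,z)$ the distance under $\omega_e+\mathbf 1\{\omega_e\ge2\}$. We use the following known facts for $p\ne\vec p_c$.

- **(F1)** There are norms $\mu,\mu^+$ such that, almost surely, $T(0,y)=\mu(y)+o(|y|)$ and $T^+(0,y)=\mu^+(y)+o(|y|)$ (Cox and Durrett).
- **(F2)** The cone $\mathcal C=\{x:\mu(x)=|x|_1\}$ is $\{0\}$ for $p<\vec p_c$. For $p>\vec p_c$, it consists of the four closed oriented percolation sectors around the diagonals (Durrett and Liggett; Marchand). If $i_n/n$ tends to an interior point of $\mathcal C$, then $\liminf P(T(0,i_n)=|i_n|_1)>0$ (Durrett).
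- **(F3)** Outside $\mathcal C$, we have $\mu^+>\mu$ (van den Berg and Kesten; Marchand).
- **(F4)** The norm $\mu$ is differentiable at every nonzero point of $\mathcal C$ (Auffinger and Damron).

*Theorem 4.*

(a) Suppose the network has quadratic growth, its degrees are at most $\Delta$, and $(\Delta-1)p<1$. Then $\theta_b\le Cb/\sqrt{\ln d}$ for $d\ge2$, where $C=C(p,K,\Delta)$.

(b) On $\mathbb Z^2$, let $p\ne\vec p_c$, fix $b$, and let $i_n/n\to x\ne0$. If $x$ is interior to $\mathcal C$, then $\liminf\theta_b(0,i_n)>0$. If $x\notin\mathcal C$, then $\theta_b(0,i_n)\to0$.

*Proof:* (a) At most $\Delta(\Delta-1)^{r-1}$ self-avoiding paths of length $r$ start at $j$. Each has fewer than $cr$ slow links with probability at most $\sum_{l<cr}\binom rlp^{r-l}$. For small $c$, the union bound decays exponentially in $r$. Apply Lemma 2 to the powers of two in $[\sqrt d,d]$.

(b) The first claim follows from (F2) and $\theta_b\ge\kappa_1$.

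For the second, we count slow links by comparing two norms, as in (Auffinger and Damron). Choose a linear function $\ell\le\mu$ with $\ell(x)=\mu(x)$, and put
$$F=\{y:\mu(y)=\ell(y)=1\}.$$
The set $F$ does not meet $\mathcal C$. Indeed, at a common point, (F4) and $\mu\ge|\cdot|_1$ would force $\ell$ to have the form $\ell(y)=\pm y_1\pm y_2$. Then $\mu(x)\le|x|_1$, contrary to $x\notin\mathcal C$. By (F3) and compactness, $\mu^+-\mu\ge2c$ on $F$ for some $c>0$.

Fix $J$, and let $\mathcal D$ contain the $J$ largest powers of two not exceeding $|i_n|_1$. Each $r\in\mathcal D$ is of order $n$. Let $y$ be the endpoint of the first $r$ links of a geodesic to $i_n$.

Apply (F1) at $0$ and, by translation invariance, at $i_n$. With probability tending to one,
$$\mu(y)+\mu(i_n-y)=\mu(i_n)+o(n),\qquad\mu(y)\ge r-o(n).$$
Since $\ell\le\mu$, the first relation gives $0\le\mu(y)-\ell(y)\le o(n)$. Thus $y/\mu(y)$ approaches $F$. For large $n$, the number of slow links on this segment is at least
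$$T^+(0,y)-T(0,y)=\mu^+(y)-\mu(y)+o(n)\ge cr.$$
Lemma 2 gives $\limsup\theta_b\le Cb/\sqrt J$, with $C$ independent of $J$. Let $J\to\infty$. ∎

## 4.2 Exact Exponent on a Directed Grid

Place robots at the nonnegative integer points of the plane. The links $(u,w)\to(u,w+1)$ are perfect. The links $(u,w)\to(u+1,w)$ work with probability $p$. The source is the origin and the receiver is $(n,m)$, where $m=\lfloor\gamma n\rfloor$.

*Theorem 5.* Fix $p$ and $\gamma$, and let $n\to\infty$.

(a) If $\gamma>q/p$, then $\theta_1\to1$.

(b) If $0<\gamma<q/p$, there are constants $c,C>0$ such that, for large $n$,
$$c\,n^{-1/3}\le\theta_1\le C\,n^{-1/3}(\ln n)^{3/2}.$$
Moreover, $\theta_b\to0$ if $b/n^{1/3}\to0$, and $\theta_b\to1$ if $b/n^{1/3}\to\infty$.

*Proof:* (a) Move right whenever the link works, and move up otherwise. With probability tending to one, this path reaches column $n$ after fewer than $m$ upward moves. Then $T=n+m$, so $\kappa_1\to1$.

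(b) The proof has three steps.

**Step 1: The flood front.** Let $G_w(s)$ be the rightmost position reached in row $w$ at time $s+w$. Only the horizontal link at the front of a row can advance it. Therefore
$$G_w(s)=\max\{G_w(s-1)+\zeta(s,w),\ G_{w-1}(s)\},$$
with independent Bernoulli$(p)$ variables $\zeta(s,w)$ and zero boundary values. Writing $G=G_m$, we get
$$G(s)=\max_{0\le w_1\le\dots\le w_s\le m}\ \sum_{l=1}^s\zeta(l,w_l),\qquad\{T\le m+s\}=\{G(s)\ge n\}.$$

Define $v(\alpha)=p(1-\alpha)+2\sqrt{\alpha pq}$. Choose $\alpha\in(0,q/p)$ with $\alpha/v(\alpha)=\gamma$, and note that $v(\alpha)<1$. Put $s_0=\lfloor n/v(\alpha)\rfloor$. We use two results of (Johansson, Section 5); see also (Gravner et al.).

- **(J1)** Let $M=s+m$, and let $\beta$ be the Binomial$(M,p)$ mass function, with orthonormal polynomials $Q_l$. Then $G(s)+m$ has the law of the largest point of the associated Krawtchouk ensemble of $m+1$ points. That ensemble contains a given $g$ with probability $\beta(g)\sum_{l=0}^mQ_l(g)^2$.
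- **(J2)** The variable $(G(s_0)-n)/n^{1/3}$ converges in law to a positive multiple of a Tracy–Widom GUE variable. The limit has full support on $\mathbb R$.

**Step 2: The buffer threshold.** Put $a_0=m+s_0$ and $Z=(T-a_0)/n^{1/3}$. The increment $G(s+r)-G(s)$ is at most $r$. It is at least $\sum_{l=s+1}^{s+r}\zeta(l,m)$, which is Binomial$(r,p)$. Together with (J2), these bounds show that
$$Z\text{ is tight},\qquad\liminf_nP(Z>x)>0\ \text{ for every }x.\tag{6}$$

Tightness gives $\kappa_1\ge cn^{-1/3}$, and $\kappa_b\to1$ when $b/n^{1/3}\to\infty$. This proves both lower bounds.

Now let $b=o(n^{1/3})$ and $L=\lfloor n^{1/3}\rfloor$. For fixed $x$, (5) and (6) show that the bracket in (2) tends to zero uniformly over $a\le a_0+xn^{1/3}$. Hence $\theta_b\le o(1)+P(Z>x)$. Letting $x\to\infty$ gives $\theta_b\to0$.

**Step 3: The upper bound for $b=1$.** By (1), it suffices to prove
$$\max_aP(T=a)\le Cn^{-1/3}\sqrt{\ln n}.\tag{7}$$

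For $a\le a_0$, (5) and (6) give $P(T=a)\le Cn^{-1/3}$. Tightness and the concavity of $\ln S$ give $S(a)\le1/n$ for $a\ge a_0+C_1n^{1/3}\ln n$, with a suitable constant $C_1$.

It remains to treat $a=m+s$ with $0\le s-s_0\le C_1n^{1/3}\ln n$. Put $g=n+m$ and $g'=M-g=s-n$. Both are of order $n$. By (J1),
$$P(T=m+s)\le P(G(s)=n)\le\beta(g)\sum_{l=0}^mQ_l(g)^2.$$

We estimate the sum with a semigroup, in the spirit of (Ledoux). Consider $M$ bits, each resampled from Bernoulli$(p)$ at rate one. The number of ones is the Ehrenfest chain, whose time-$\tau$ kernel has eigenfunctions $Q_l$ and eigenvalues $e^{-l\tau}$. Its return probability at $g$ is
$$R=\beta(g)\sum_{l=0}^Me^{-l\tau}Q_l(g)^2.$$
Thus $P(T=m+s)\le e^{m\tau}R$.

Let $\rho=1-e^{-\tau}$. Counting flips in each direction gives $R=P(B_1=B_2)$ for independent $B_1\sim\mathrm{Bin}(g,\rho q)$ and $B_2\sim\mathrm{Bin}(g',\rho p)$. Tilt their law by $z^{B_1-B_2}$, where $z=\sqrt{g'p/(gq)}$. For small $\tau$, the tilted $B_1$ is binomial with variance of order $n\tau$. Hence
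$$R\le\frac C{\sqrt{n\tau}}\big(1+\rho q(z-1)\big)^g\big(1+\rho p(z^{-1}-1)\big)^{g'}.$$

Put $V=(\sqrt{gq}-\sqrt{g'p})^2$. Direct calculation gives
$$gq(z-1)+g'p(z^{-1}-1)=-V,\qquad gq^2(z-1)^2+g'p^2(z^{-1}-1)^2=V.$$
The logarithm of the product of the two powers is therefore
$$-V(\rho+\rho^2/2)+O(n\tau^3)=-V\tau+O(n\tau^3).$$

The identities $v(\alpha)+\alpha=(\sqrt p+\sqrt{\alpha q})^2$ and $1-v(\alpha)=(\sqrt q-\sqrt{\alpha p})^2$ show that $V=m+O(1)$ at $s=s_0$. Throughout our range, $V=m+O(n^{1/3}\ln n)$. Taking $\tau=n^{-1/3}/\ln n$ gives
$$P(T=m+s)\le\frac C{\sqrt{n\tau}}\,e^{(m-V)\tau+O(n\tau^3)}\le C'n^{-1/3}\sqrt{\ln n}.$$
This proves (7). ∎

# 5. Discussion

Under independent link failures, the information lost by keeping only the latest observations is governed by the spread of the flooding time. A long but predictable route loses little. Delivery is small exactly when no window of $b$ steps carries much of the flooding-time distribution. The delivery results do not depend on the contents of the observations, so they also apply when the target moves.

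The buffer lower bounds concern the latest-first rule. For comparison, let a robot $l$ hops from the source transmit observation $t$ during steps $t+lb+1,\dots,t+(l+1)b$. This schedule also sends at most $b$ observations per source in each message. If all $p_e\ge p$, it delivers with probability at least $1-dq^b$, at the price of a delay of up to $bd$.

Some restrictions remain. The upper bound in (1) needs independence: if a route is drawn at random once and then works forever, everything is delivered although $\kappa$ can be small. Theorem 4(b) does not cover $p=\vec p_c$ or the boundary of the cone. The exponent $1/3$ is proved only for the directed grid of Section 4.2.

# Appendix

*Proof of Lemma 1:* We use induction on the number of vertices. If the root lies in $X\cup Y$, the left side is zero. Otherwise put $Z=X\cap Y$.

If $Z=\emptyset$, Harris's inequality gives $E[f;N_X]\le E[f]\,P(N_X)$ and $P(N_X)P(N_Y)\le P(N_{X\cup Y})$. These prove the claim.

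If $Z\ne\emptyset$, delete $Z$. In the smaller graph, define $F(W)=E[f;N_W]$ and $H(W)=P(N_W)$. Let $U$ be the random set of remaining vertices that have an open arc into $Z$. Its law $\nu$ is a product measure, and $U$ is independent of the arcs of the smaller graph.

For $W\supseteq Z$, the root avoids $W$ exactly when it avoids $(W\setminus Z)\cup U$ in the smaller graph. In that case the two reachable sets agree.

Write $X_0=X\setminus Z$ and $Y_0=Y\setminus Z$. By induction, and because $F$ is decreasing, all sets $U,U'$ satisfy
$$F(X_0\cup U)\,H(Y_0\cup U')\le F(U\cap U')\,H(X_0\cup Y_0\cup U\cup U').$$
Also, $\nu(U)\nu(U')=\nu(U\cap U')\nu(U\cup U')$.

The four functions theorem (Ahlswede and Daykin) states that if nonnegative set functions satisfy $f_1(U)f_2(U')\le f_3(U\cap U')f_4(U\cup U')$ for all $U,U'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. It gives
$$E\,F(X_0\cup U)\cdot E\,H(Y_0\cup U)\le E\,F(U)\cdot E\,H(X_0\cup Y_0\cup U),$$
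which is the required inequality. ∎
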